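# Sharp Bounds on the Reducibility of Higher-Order Friedkin–Johnsen Opinion Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the higher-order Friedkin–Johnsen model, an agent gives weight $\beta_r$ to the opinions found at the end of an $r$-step random walk. The equilibrium can be far from that of the classical model with the same resistance parameters, but it has been unclear whether the difference survives a change of those parameters. We settle this question in the worst case over networks. For every weight profile with finite mean order $\mu$ and every upper bound $a$ on the resistances, we determine, up to absolute constants, how closely a classical model on the same network can reproduce all equilibrium opinions. Dividing each resistance by $\mu$ attains this worst-case bound. For nonincreasing weights, the error has the order of an explicit truncated moment. For weights proportional to $r^{-p}$, $p\ge0$, it vanishes with $a$, uniformly in the maximum order, exactly when $p\notin[1,2]$. We also treat arbitrary resistances. On any directed network, nonincreasing weights enlarge neither the range of equilibrium opinions nor the convergence time by more than an absolute constant factor. On connected undirected networks with polynomially bounded edge weights, the same holds up to a polylogarithmic factor for every profile with constant total weight on odd orders.

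**Keywords** Opinion dynamics · Friedkin–Johnsen model · higher-order interaction · random walk · renewal theory

## 1 Introduction

People on online platforms hear from their contacts, from the contacts of those contacts, and from users still further away. A model of opinion formation must decide whether to represent this indirect exposure explicitly. Doing so is worthwhile mainly when it produces outcomes that a nearest-neighbor model cannot.

The standard nearest-neighbor model is the Friedkin–Johnsen (FJ) model (Friedkin and Johnsen 1990). Each agent repeatedly mixes an innate opinion with the opinions of its neighbors, in proportions set by a resistance parameter. The equilibrium has a game-theoretic description (Bindel et al. 2015) and a description by stopped random walks (Gionis et al. 2013; Ghaderi and Srikant 2014). It has been used to study polarization (Musco et al. 2018) and interventions on resistance (Abebe et al. 2018).

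Zhang et al. (2021) introduced the higher-order FJ model, in which the transition matrix $P$ is replaced by a random-walk polynomial $\sum_r\beta_rP^r$ (Cheng et al. 2015). They proved convergence, gave a fast approximation algorithm, and observed large differences from the classical equilibrium. They left open the effect on polarization and convergence rate, and noted the difficulty of choosing between the two models. Their comparisons keep the resistances fixed. Since resistances are rarely observed directly, a basic question remains: is the higher-order model different from *every* classical model on the same network?

In this paper, we answer that question in the worst case over networks. Let $\mu=\sum_r r\beta_r<\infty$, and let $u_k$ be the renewal sequence of $\beta$. If all resistances are at most $a$, the classical model with resistances divided by $\mu$ reproduces every equilibrium opinion within $16K_\beta(a)$, where
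$$K_\beta(a)=\sup\Big\{\sum_{k\ge0}c_k\,|u_k-1/\mu| \;:\; 0\le c_k\le a,\ \sum_k c_k\le\mu\Big\}. \tag{1}$$
The bound does not involve the size of the network, its mixing time, or the smallest resistance. Conversely, on some weighted undirected path, every classical model errs by at least $\min\{1,K_\beta(a)\}/750$ (Theorems 1 and 2).

For nonincreasing weights, we evaluate this error by proving a renewal estimate whose constant is independent of $\beta$ (Theorem 3). The error is $O(a\chi)$, where $\chi=\sum_r r^2\beta_r/\mu^2$. Thus equal weights on orders $1,\dots,T$ give error $O(a)$, however large $T$ is. Power-law weights $r^{-p}$ of unbounded order resist reduction at arbitrarily small resistance exactly when $1\le p\le2$ (Corollary 1).

We then allow arbitrary resistances. For nonincreasing weights, the rescaled model followed by one local update has error $O(\chi)$ times the largest average resistance in a neighborhood (Theorem 4). This covers fully stubborn agents who form a small fraction of each neighborhood. For the same weights, polarization, measured by the range of opinions, and the convergence time exceed their classical values by at most a constant factor (Theorem 5). On connected undirected networks with edge weights in $[1,W]$, these last two theorems hold without monotonicity. The cost is a factor $O(\log^3(nW))$ divided by the total weight of the odd orders.

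Several earlier results are related. When all resistances are equal, our approximation problem concerns geometric sums, the subject of the theorem of Rényi (1956) and its quantitative versions (Brown 1990; Peköz et al. 2013). Here the stopping probability changes arbitrarily along the walk. Our renewal estimate is related to the inequality of Lorden (1970) and to the bounded variation of aperiodic renewal sequences with finite mean (Erdős et al. 1949). One step of its proof adapts the use of Hardy's inequality by Shea and Wainger (1975). Reducibility has also been studied for group interactions (Neuhäuser et al. 2020; Llabrés et al. 2026). There the pairwise model lives on a derived network, whereas we keep the network fixed.

## 2 Preliminaries

This section fixes notation and recalls the two models and some facts from renewal theory.

### 2.1 Networks and Norms

A *network* is a row-stochastic $n\times n$ matrix $P$. It is *undirected* if $P=D^{-1}A$ for a symmetric weighted adjacency matrix $A$ with degree matrix $D$. Networks may be directed unless stated otherwise.

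We write $\|\cdot\|$ for the $\infty$-norm of a vector and for the induced matrix norm. The *range* of a vector is $\operatorname{osc}(x)=\max_i x_i-\min_i x_i$. If $H$ maps constant vectors to constant vectors, then $\operatorname{osc}(Hx)\le\|H\|\operatorname{osc}(x)$.

For a power series $F(x)=\sum_kF_kx^k$, put $\|F\|_1=\sum_k|F_k|$. This norm is submultiplicative, and $\|F(P)\|\le\|F\|_1$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants.

### 2.2 Classical and Higher-Order FJ Models

Agent $i$ has an innate opinion $s_i\in[0,1]$ and a resistance $\alpha_i\in(0,1]$. Let $\Lambda=\operatorname{diag}(\alpha)$. A *profile* is a probability distribution $\beta=(\beta_r)_{r\ge1}$ with finite mean $\mu$, and $\beta(x)=\sum_r\beta_rx^r$. The higher-order model is
$$x^{(t+1)}=\Lambda s+(I-\Lambda)\beta(P)x^{(t)}.$$
Its equilibrium is
$$z^\beta=V_\beta s,\qquad V_\beta=M_\beta^{-1}\Lambda,\qquad M_\beta=I-(I-\Lambda)\beta(P).$$
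The influence matrix $V_\beta$ is row-stochastic. The classical model is the case $\beta(x)=x$, which we indicate by the label $\mathrm{FJ}$.

Let $R,R_1,R_2,\dots$ be independent with law $\beta$. Call $0,R_1,R_1+R_2,\dots$ the *renewal epochs*. Let $(X_k)$ be an independent walk with transition matrix $P$. At each epoch $k$, stop with probability $\alpha_{X_k}$, and let $\tau$ be the stopping time. Expanding $M_\beta^{-1}$ as a geometric series gives
$$z_i^\beta=\mathbb E_i\,s_{X_\tau}. \tag{2}$$

### 2.3 Renewal Sequences

Let $u_k$ be the probability that $k$ is an epoch, with $u_k=0$ for $k<0$. Then $U(x)=\sum_ku_kx^k=1/(1-\beta(x))$. For $k,j\ge0$ define
$$\varepsilon_k=u_k-\frac1\mu,\qquad q_j=\frac{\Pr[R>j]}{\mu},\qquad m(j)=\mathbb E\min\{R,j\}=\mu\sum_{i<j}q_i .$$
By the elementary renewal theorem, the Cesàro means of $\varepsilon_k$ tend to zero. The $q_j$ sum to one, and $\sum_jjq_j\le\mu\chi/2$, where $\chi=\mathbb ER^2/\mu^2\in[1,\infty]$.

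Put $B(x)=\mu\sum_jq_jx^j$, so that $1-\beta(x)=(1-x)B(x)$. Comparing coefficients in $BU=1/(1-x)$ gives
$$\varepsilon_k=\sum_{j\ge1}q_j(u_k-u_{k-j}). \tag{3}$$
The generating function of the differences in (3) is
$$\Psi_j(x)=(1-x^j)U(x)=\frac{1+x+\dots+x^{j-1}}{B(x)}.$$

For $j\ge1$, the ratio $j/m(j)$ is nondecreasing and at least one. Moreover, for every integer $k$,
$$\frac j{m(j)}\le\chi+\frac j\mu,\qquad u_k+\dots+u_{k+j-1}\le\frac{2j}{m(j)}. \tag{4}$$
The first bound follows from Cauchy–Schwarz: $m(j)/j\ge\mathbb E[R/(R+j)]\ge\mu^2/\mathbb E[R(R+j)]$. For the second, restarting at the first epoch in the window reduces to $k=0$. The steps taken from epochs in $[0,j)$, each truncated at $j$, sum to less than $2j$, and Wald's identity gives the claim.

## 3 Rescaled Classical Model

In this section, we introduce the classical model that approximates the higher-order one and express the difference exactly.

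### 3.1 Comparison Identity

**Lemma 1.** *For all vectors $x$ and $w$,*
$$M_\beta^{-1}\big[\Lambda x+(I-\Lambda)(I-\beta(P))w\big]=V_\beta x+(I-V_\beta)w.$$

*Proof.* The bracket equals $\Lambda x+M_\beta w-\Lambda w$. ∎

Let $y$ be the classical equilibrium with resistances $\alpha_i/\mu$, and let $\hat z$ be the result of one further update with the original resistances:
$$y=\tfrac1\mu\Lambda s+\big(I-\tfrac1\mu\Lambda\big)Py,\qquad \hat z=\Lambda s+(I-\Lambda)Py.$$
With $f=\Lambda(s-Py)$, we have
$$|f_i|\le\alpha_i,\qquad (I-P)y=f/\mu,\qquad \hat z=Py+f. \tag{5}$$

**Lemma 2.** *If $(I-\beta(P))w=f$, then $z^\beta-\hat z=(I-V_\beta)(w-\hat z)$.*

*Proof.* By (5), $\Lambda s=\Lambda\hat z+(I-\Lambda)f$. Apply Lemma 1 with $x=\hat z$. ∎

For the *exponential profile* $\gamma_r=\frac1\mu(1-\frac1\mu)^{r-1}$, the reduction is exact. Each time $k\ge1$ is then an epoch independently with probability $1/\mu$, so (2) gives $z^\gamma=\hat z$ on every network.

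### 3.2 Distance Between the Models

**Definition 1.** For $a\in(0,1]$, the *reduction error* of $\beta$ is
$$\Delta_\beta(a)=\sup_{P,\ \Lambda\le aI}\ \inf_{\Lambda'}\ \max_{s\in[0,1]^n}\big\|z^\beta(P,\Lambda,s)-z^{\mathrm{FJ}}(P,\Lambda',s)\big\|.$$
The supremum ranges over networks of all sizes. The classical resistances $\Lambda'$ may depend arbitrarily on $P$, $\Lambda$ and $\beta$.

Call a sequence $c$ *admissible* if $0\le c_k\le a$ and $\sum_kc_k\le\mu$. Thus $K=K_\beta(a)$ in (1) is the supremum of $\sum_kc_k|\varepsilon_k|$ over admissible sequences. Note that $K\le\mu$.

**Example.** For the second-order profile $\beta=(1-b,b)$, we have $\mu=1+b$ and $\varepsilon_k=b(-b)^k/(1+b)$. Zhang et al. (2021) use two such profiles.

I. If $b=1/2$, then $a/3\le K\le2a/3$. The results below show that the reduction error has order $a$.

II. If $b=1$, then $|\varepsilon_k|=1/2$ for all $k$, so $K=1$ for every $a$. The reduction error stays bounded away from zero however small the resistances are.

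## 4 Analysis of the Reduction Error

In this section, we prove that $\Delta_\beta(a)\asymp\min\{1,K_\beta(a)\}$ for every profile and every $a$.

### 4.1 Upper Bound

Both bounds use the *half-line*. Its agents are the integers from some point on, and $(Px)_k=x_{k+1}$. Here we allow $\alpha_k\in[0,1]$ with $\liminf_k\alpha_k>0$. Some power of $(I-\Lambda)\beta(P)$ then has norm below one, so (2) and Section 3.1 apply to bounded sequences.

**Lemma 3.** *On the half-line, suppose that $s_k$ is constant for $k\ge N$. Then $f_k=0$ for $k\ge N$, and*
$$z^\beta_j=y_j+\sum_{k\ge0}\varepsilon_kf_{j+k}-\mathbb E_j\,g_{X_\tau},\qquad\text{where } g_j=\sum_{k\ge1}\varepsilon_kf_{j+k}.$$

*Proof.* For $k\ge N$ we have $y_k=s_N$, and hence $f_k=0$. By (5), $y_j=s_N+\mu^{-1}\sum_{k\ge0}f_{j+k}$. Set
$$w_j=s_N+\sum_{k\ge0}u_kf_{j+k}=y_j+\sum_{k\ge0}\varepsilon_kf_{j+k}.$$
Since $(1-\beta)U=1$, we have $(I-\beta(P))w=f$. Also $\hat z_j=y_j+\varepsilon_0f_j$, so $w-\hat z=g$. Lemma 2 gives $z^\beta=w-V_\beta g$. ∎

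The next lemma controls long jumps. Define
$$\rho_\beta(a)=\sum_{j\ge1}q_j\min\{1,aj/\mu\}. \tag{6}$$

**Lemma 4.** *For $N\ge1$, let $N+O_N$ be the first epoch that is at least $N$. Then*
$$\mathbb E\min\{1,aO_N/\mu\}\le2K.$$
*Consequently, $\rho_\beta(a)\le2K$.*

*Proof.* The sequence $c_k=\min\{\mu,a(k+1)\}-\min\{\mu,ak\}$ is admissible and sums to $\mu$. Restarting the renewal process at $N+O_N$ gives
$$1-K\le\sum_{k\ge0}c_ku_{N+k}=\mathbb E\sum_{k\ge0}c_{O_N+k}u_k\le1-\mathbb E\min\{1,aO_N/\mu\}+K.$$
This proves the first claim. Next, $\Pr[O_N=j]=\sum_{i\ge1}u_{N-i}\beta_{i+j}$ has Cesàro limit $q_j$ as $N\to\infty$. Fatou's lemma gives the second claim. ∎

**Theorem 1 (Rescaling).** *For every network, every profile, all resistances at most $a$, and all innate opinions,*
$$\|z^\beta-y\|\le16K_\beta(a).$$

*Proof.* Use (2) for both models, and condition on the whole trajectory $(X_k)$. The two conditional expectations are the equilibria at agent $0$ of a half-line with data $\alpha_{X_k}$ and $s_{X_k}$. It therefore suffices to prove the bound on a half-line.

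Write $z=z^\beta$ and $\delta=\sup_j|z_j-y_j|\le1$. Fix an agent and relabel it $0$. Let $N$ be minimal with $\sum_{0\le k<N}\alpha_k\ge\mu$. This sum is at most $2\mu$.

Consider any innate opinions that are constant from $N$ on. For them, $(|f_k|/2)_{k\ge0}$ and its shifts are admissible. By Lemma 3, the two models then differ at agent $0$ by at most $4K$. We use this fact twice.

First, take the innate opinions $\mathbf 1\{k\ge N\}$. This gives
$$\Pr[\tau\ge N]\le\prod_{0\le k<N}(1-\alpha_k/\mu)+4K\le e^{-1}+4K.$$
Second, take $s'_k=s_k$ for $k<N$ and $s'_k=y_N$ for $k\ge N$. This change leaves $y_0$ unaltered, so the new higher-order equilibrium $z'$ satisfies $|z'_0-y_0|\le4K$.

Restarting at the epoch $\sigma=N+O_N$ shows that
$$z_0-z_0'=\mathbb E\big[(z_\sigma-y_N)\mathbf 1\{\tau\ge N\}\big].$$
By (5), $|y_\sigma-y_N|\le\min\{1,aO_N/\mu\}$. Lemma 4 now yields
$$|z_0-y_0|\le4K+(e^{-1}+4K)\delta+2K\le\delta/e+10K.$$
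The agent was arbitrary, so $\delta\le10K/(1-1/e)\le16K$. ∎

### 4.2 Lower Bound

On a path, a classical walk must visit every agent between its starting point and its stopping point. The next proof shows that this prevents any choice of classical resistances from doing substantially better.

**Theorem 2 (Optimality).** *For every profile and every $a\in(0,1]$,*
$$\tfrac1{750}\min\{1,K_\beta(a)\}\le\Delta_\beta(a)\le\min\{1,16K_\beta(a)\}.$$
*The lower bound already holds on weighted undirected paths.*

*Proof.* The upper bound follows from Theorem 1. For the lower bound, assume $K>0$ and put $\kappa=\min\{1,K\}$.

Choose an admissible $c$, supported in some interval $[0,N)$, such that the $\varepsilon_k$ have one sign on its support and $|\sum_kc_k\varepsilon_k|\ge K/3$. Extend $c$ by zero to negative indices. Put $\lambda=1/(50\max\{1,K\})$, so that $\lambda K=\kappa/50$. On the half-line starting at $-J$, set
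$$(\alpha_k,s_k)=(\lambda c_k,1)\ \text{ for }k<N,\qquad(\alpha_k,s_k)=(a,0)\ \text{ for }k\ge N.$$

Both $y_j$ and $z_j=z_j^\beta$ are probabilities of stopping before agent $N$. Union bounds give
$$y_j\le\lambda,\qquad z_j\le\lambda\sum_ku_kc_{j+k}\le\lambda(1+K)\le1/25.$$
Hence $(1-\lambda)\lambda c_k\le f_k\le\lambda c_k$. The function $g$ of Lemma 3 is bounded by $\lambda K$ in absolute value and vanishes from $N$ on. Therefore $|\mathbb E_jg_{X_\tau}|\le\lambda K/25$ for every $j$.

At agent $0$, we have $|\sum_k\varepsilon_kf_k|\ge0.98\lambda K/3$. The average of $\sum_k\varepsilon_kf_{j+k}$ over $-J\le j<0$ tends to zero as $J\to\infty$, because $f$ has finite support and $\varepsilon$ has Cesàro limit zero. Finally, $y_j=y_0$ for $j<0$. Since $0.98/3-2/25>0.24$, Lemma 3 shows that, for large $J$, some $j<0$ satisfies
$$|z_0-z_j|>0.24\lambda K>\kappa/210. \tag{7}$$

We now pass to a finite undirected network. Take the path on $-J,\dots,N+1$, give the edge $\{k,k+1\}$ weight $Z^k$, and replace zero resistances by $1/Z$. As $Z\to\infty$, the walk tends to one that moves right and then alternates between $N$ and $N+1$. The limiting matrix $M_\beta$ is invertible, so $V_\beta$ converges. For large $Z$, inequality (7) still holds, and row $j$ of $V_\beta$ has mass at most $\kappa/2000$ on the negative agents.

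Let $V'$ be the influence matrix of any classical model on this path, and let $\eta$ be its maximum error over innate opinions. Let $\xi$ be the probability that its walk from $j$ stops before reaching $0$. Using the indicator of the negative agents as the innate opinion gives $\xi\le\eta+\kappa/2000$. The Markov property at agent $0$ gives $|(V's)_j-(V's)_0|\le\xi$. Combining these with (7),
$$\kappa/210\le3\eta+\kappa/2000,$$
and thus $\eta\ge\kappa/750$. ∎

## 5 Decaying Profiles and Undirected Networks

In this section, we bound $\Psi_j$ in two settings. The first bound also gives an explicit formula for the reduction error.

### 5.1 Nonincreasing Profiles

We use Hardy's inequality (Duren 1970, Section 3.6) in the following form. If $F$ has real coefficients and is analytic near the closed unit disc, then
$$\|F\|_1\le|F(0)|+\int_0^\pi|F'(e^{i\theta})|\,d\theta. \tag{8}$$
The case $j=1$ of the next lemma is a discrete counterpart of the integrability of resolvents of convex Volterra kernels (Shea and Wainger 1975; Gripenberg et al. 1990). That case alone gives only $\|\Psi_j\|_1\lesssim j$. The additional factor $1/m(j)$ is what makes our bounds independent of the interaction range.

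**Lemma 5.** *There is an absolute constant $C_0\ge1$ such that, for every nonincreasing profile and every $j\ge1$,*
$$\|\Psi_j\|_1=\sum_{k\ge0}|u_k-u_{k-j}|\le C_0\,\frac j{m(j)}.$$

*Proof.* By truncation, renormalization and Fatou's lemma, we may assume that $\beta$ has finite support. It is then a mixture of uniform laws. That is, $\beta=\mathbb E\,v_L$, where $v_L(x)=(x+\dots+x^L)/L$ and $\Pr[L=l]=l(\beta_l-\beta_{l+1})$. In particular, $\mathbb E\min\{L,j\}\ge m(j)$.

*Step 1: estimates on the unit circle.* We have $B=\mathbb EB_L$, where for $x=e^{i\theta}$ and $0<\theta\le\pi$,
$$B_L(x)=\sum_{k=0}^{L-1}\Big(1-\frac kL\Big)x^k=\frac12+\frac{1-\cos L\theta+i(L\sin\theta-\sin L\theta)}{4L\sin^2(\theta/2)}. \tag{9}$$
These numbers lie in the first quadrant and have real part at least $1/2$. By the minimum principle, $B$ has no zero in the closed disc.

If $L\theta\le\pi$, then (9) gives $\operatorname{Re}B_L\ge2L/\pi^2$. If $L\theta>\pi$, then $L\ge2$ and $|v_L(x)|\le1/(L\sin(\pi/(2L)))\le1/\sqrt2$. In that case $|B_L|=|1-v_L|/|1-x|\gtrsim1/\theta$.

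Also $|B_L'|\le L^2$, and differentiating (9) gives $|B'_L|\lesssim\theta^{-2}$ when $L\theta\ge1$. Since all $B_L$ lie in one quadrant, $|B|\ge\mathbb E|B_L|/\sqrt2$. Hence
$$|B(e^{i\theta})|\gtrsim b(\theta),\qquad|B'(e^{i\theta})|\lesssim-b'(\theta),\qquad\text{where } b(\theta)=\mathbb E\frac L{1+L\theta}.$$

*Step 2: a smoothed estimate.* For an integer $t\ge1$, put
$$G(x)=\frac1{x+t(1-x)},\qquad h(\theta)=\frac1{1+t\theta}.$$
On the circle, $|x+t(1-x)|^2=1+t(t-1)|1-x|^2$. Therefore $|G|\lesssim h$ and $|G'|\lesssim-h'$. Comparing the integrands for each $L$ shows that $b(\theta)\ge h(\theta)b(1/t)$. This bound and integration by parts give
$$\int_0^\pi\frac{-hh'}{b}\le\frac1{b(1/t)},\qquad
\int_0^\pi\frac{-h^2b'}{b^2}\le\frac{h(\pi)^2}{b(\pi)}+2\int_0^\pi\frac{-hh'}b\le\frac3{b(1/t)}.$$
Moreover, $G(0)^2/B(0)=t^{-2}\le1/b(1/t)$. Applying (8) to $G^2/B$, we obtain
$$\|G^2/B\|_1\lesssim\frac1{b(1/t)}\le\frac2{\mathbb E\min\{L,t\}}. \tag{10}$$

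*Step 3: removing the smoothing.* We let two long steps of the renewal process supply the factor $G^2$. Let $t$ be the least positive integer with $\mathbb E\min\{L,t\}\ge\frac12\mathbb E\min\{L,j\}$, and let $\omega=\Pr[L\ge t]$. By minimality of $t$,
$$j\omega\ge\mathbb E\min\{L,j\}-\mathbb E\min\{L,t-1\}\ge m(j)/2.$$

Put $\beta_+=\mathbb E[v_L\mathbf 1\{L\ge t\}]$, $\beta_-=\beta-\beta_+$ and $\phi=\beta_+/(1-\beta_-)$. Then $\|\phi\|_1=1$, and $(1-\phi)U=1/(1-\beta_-)$ has norm $1/\omega$. For $L\ge t$ we have $\|v_L/G\|_1\le1+2t/L\le3$, so $\|\phi/G\|_1\le3$. Finally,
$$\Psi_j=(1-x^j)(1+\phi)(1-\phi)U+\frac{1-x^j}{1-x}\Big(\frac\phi G\Big)^2\frac{G^2}B.$$
Thus $\|\Psi_j\|_1\le4/\omega+9j\|G^2/B\|_1$. Both terms are $O(j/m(j))$, by the choice of $t$ and (10). ∎

**Theorem 3 (Explicit Error).** *For every nonincreasing profile and every $a\in(0,1]$,*
$$\Delta_\beta(a)\asymp\rho_\beta(a)\le a\chi/2.$$
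*Moreover, $\|z^\beta-y\|\lesssim\rho_\beta(a)$ on every network with resistances at most $a$.*

*Proof.* Write $\rho=\rho_\beta(a)$. The bound $\rho\le a\chi/2$ follows from (6), and Lemma 4 gives $\rho\le2\min\{1,K\}$. By Theorems 1 and 2, it remains to prove $\min\{1,K\}\lesssim\rho$. We may assume $\rho\le1/40$.

We first show that
$$\sum_{j\ge1}q_j\min\{1,aj/m(j)\}\le10\rho. \tag{11}$$
Let $j_0$ be minimal with $m(j_0)\ge\mu/2$. The terms with $j\ge j_0$ contribute at most $2\rho$. If $j_0\ge2$, the remaining terms contribute at most
$$\min\{1,2aj_0/\mu\}\le4\min\{1,a(j_0-1)/\mu\}\le8\rho,$$
because $\sum_{j\ge j_0-1}q_j>1/2$. This proves (11).

For admissible $c$, we have $\sum_kc_ku_{k-j}\le1+K$ for every $j\ge0$. Together with Lemma 5, this gives
$$\sum_kc_k|u_k-u_{k-j}|\le\min\{C_0aj/m(j),\ 2+2K\}.$$
By (3) and (11), $K\le10(C_0+2+2K)\rho$. Since $\rho\le1/40$, we conclude that $K\le20(C_0+2)\rho$. ∎

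**Corollary 1.** *Fix $p\ge0$, and let $\beta_r$ be proportional to $r^{-p}$ for $1\le r\le T$. Up to constants depending only on $p$, the value of $\sup_T\Delta_\beta(a)$ is as follows.*

| $0\le p<1$ | $1\le p\le2$ | $2<p<3$ | $p=3$ | $p>3$ |
|:-:|:-:|:-:|:-:|:-:|
| $a$ | $1$ | $a^{p-2}$ | $a\log(2/a)$ | $a$ |

*Proof.* We evaluate $\rho$. If $p<1$, then $\chi$ is bounded in $T$, and $T=2$ gives the matching lower bound.

If $p>2$, then $\mu$ is bounded and $q_j=O(j^{1-p})$, with a matching lower bound for $1\le j\le T/2$. Summing (6) gives the last three entries.

If $1\le p\le2$, then $R/\mu\to0$ in probability as $T\to\infty$. For $p>1$ this holds because $R$ is tight and $\mu\to\infty$. For $p=1$ we have $\mu\sim T/\log T$, and $\Pr[R>\delta\mu]=O(\log\log T/\log T)$ for each fixed $\delta>0$. Therefore
$$1-\rho\le m(\lceil\mu/a\rceil)/\mu\le\mathbb E\min\{R/\mu,2/a\}\to0.\qquad∎$$

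### 5.2 Undirected Networks

On an undirected network, the walk itself provides the smoothing that monotonicity provided above. The first step of the next proof is a finite-state form of the analyticity of symmetric Markov semigroups (Stein 1970). Let $\beta_{\rm odd}=\sum_{r\text{ odd}}\beta_r$.

**Lemma 6.** *Let $P$ be a connected undirected network with $n\ge2$ agents and edge weights in $[1,W]$. For every profile with $\beta_{\rm odd}>0$, the matrix $B(P)$ is invertible, and*
$$\|\Psi_j(P)\|\lesssim\frac{\log^3(nW)}{\beta_{\rm odd}}\cdot\frac j{m(j)}\qquad(j\ge1).$$

*Proof.* The spectrum of $P$ lies in $[-1,1]$, where $B$ is positive. Hence $B(P)$ is invertible.

*Step 1: variation of the walk.* We claim that
$$\mathcal V:=\sum_{k\ge0}\|P^k(I-P^2)\|\lesssim\log^3(nW). \tag{12}$$
Put $Q=P^2$. Fix an agent $i$, a real vector $v$ with $\|v\|\le1$, and an integer $l\ge1$. Consider the polynomial
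$$h(\zeta)=\big[((1-\zeta)Q+\zeta I)^lv\big]_i .$$
For $\zeta\in[0,1]$ the matrix is stochastic, so $|h(\zeta)|\le1$. For complex $|\zeta|\le1$ it is a contraction in $\ell^2(\pi)$, where $\pi$ is the stationary law, since $Q$ is self-adjoint there with spectrum in $[0,1]$. As $\pi_i\ge1/(n^2W)$, we get $|h|\le n\sqrt W$ on the unit disc. The coefficients of $h$ obey the same bound.

The truncation of $h$ at degree $d=\lceil\log_2(n\sqrt W)\rceil$ is therefore bounded by $2$ on $[0,1/2]$. Markov's inequality for derivatives of polynomials gives $|h'(0)|\le8d^2$. Since $h'(0)=l\,[Q^{l-1}(I-Q)v]_i$, it follows that
$$\|P^k(I-P^2)\|\le16d^2/(k+1). \tag{13}$$

For large $k$ we use the spectral gap. The matrix $Q$ is the walk on a graph with nonzero edge weights at least $1/(nW)$ and total degree at most $n^2W$. Take an eigenvector of $Q$ with eigenvalue below one, scaled so that its largest absolute entry is $1$. It changes sign in the component containing that entry. A path of fewer than $n$ edges then shows that its Dirichlet form is at least $1/(n^2W)$. The eigenvalue is thus at most $1-1/(n^4W^2)$, and
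$$\|P^k(I-P^2)\|\le n\sqrt W\exp\big(-k/(2n^4W^2)\big).$$
Using (13) for $k\le(nW)^{10}$ and this bound afterwards proves (12).

*Step 2: the functions $\Psi_j$.* Suppose that $F(x)=(1-x^2)\sum_kc_kx^k$ on $(-1,1)$, with $|c_k|\le c$. The spectral projections of $P$ at $1$ and, if present, at $-1$ have norm one. Hence
$$\|F(P)\|\le c\mathcal V+|F(1)|+|F(-1)|. \tag{14}$$

For even $j$, the function $\Psi_j$ has this form with $c_k=u_k+u_{k-2}+\dots+u_{k-j+2}$. By (4), $c_k\le2j/m(j)$. Also $\Psi_j(1)=j/\mu$ and $\Psi_j(-1)=0$. Thus $\|\Psi_j(P)\|\le(2\mathcal V+1)j/m(j)$.

For $j=1$, the coefficients are $c_k=\sum_{l\le k}(-1)^{k-l}u_l$. Let $\sigma$ be the first epoch after $k$. Telescoping over the epochs up to $k$ gives
$$\mathbb E(-1)^\sigma-1=-2\beta_{\rm odd}\sum_{l\le k}(-1)^lu_l,$$
so $|c_k|\le1/\beta_{\rm odd}$. Since $\Psi_1(1)=1/\mu$ and $\Psi_1(-1)=1/\beta_{\rm odd}$, inequality (14) gives $\|\Psi_1(P)\|\le(\mathcal V+2)/\beta_{\rm odd}$.

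For odd $j\ge3$, use $\Psi_j=\Psi_1+x\Psi_{j-1}$ and the fact that $j/m(j)$ is nondecreasing and at least one. ∎

## 6 Arbitrary Resistances, Polarization and Convergence

In this section, the resistances are arbitrary numbers in $(0,1]$. The following definition covers both settings of Section 5.

**Definition 2.** For $\Gamma\ge1$, the pair $(P,\beta)$ is *$\Gamma$-regular* if $B(P)$ is invertible and $\|\Psi_j(P)\|\le\Gamma j/m(j)$ for all $j\ge1$.

If $\beta$ is nonincreasing, Lemma 5 and the identity $\Psi_1B=1$ give $\Gamma=C_0$ on every network. Under the assumptions of Lemma 6, we may take $\Gamma=O(\log^3(nW)/\beta_{\rm odd})$.

### 6.1 Scattered Stubborn Agents

The entry $(P\alpha)_i$ is the average resistance of the neighbors of $i$. It can be small for every $i$ even when some agents are fully stubborn.

**Theorem 4.** *If $(P,\beta)$ is $\Gamma$-regular and $\chi<\infty$, then for all resistances and innate opinions,*
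$$\|z^\beta-\hat z\|\le5\Gamma\chi\,\|P\alpha\|.$$

*Proof.* Let $S=\sum_{j\ge1}q_j\Psi_j(P)$. By (4),
$$\|S\|\le\Gamma\sum_jq_j(\chi+j/\mu)\le\tfrac32\Gamma\chi.$$
Also $(I-P)S=(I-B(P)/\mu)B(P)^{-1}=B(P)^{-1}-I/\mu$. By (5), the vector
$$w=\mu B(P)^{-1}y=y+Sf$$
satisfies $(I-\beta(P))w=\mu(I-P)y=f$. Consequently,
$$w-\hat z=\beta(P)w-Py=S\beta(P)f-\frac1\mu\sum_r\beta_r\sum_{k=1}^{r-1}P^kf.$$
For $k\ge1$ we have $\|P^kf\|\le\|P\alpha\|$. Hence $\|w-\hat z\|\le(\frac32\Gamma\chi+1)\|P\alpha\|$. Lemma 2 and $\|I-V_\beta\|\le2$ complete the proof. ∎

### 6.2 Polarization and Convergence Time

We measure polarization by the range $\operatorname{osc}(z^\beta)$, and convergence time by $t(\beta)=\|M_\beta^{-1}\|$.

To interpret the latter, let $\delta_k=\|((I-\Lambda)\beta(P))^k\|$ be the worst-case contraction of the error after $k$ rounds. The vectors $((I-\Lambda)\beta(P))^k\mathbf 1$ decrease with $k$ and sum to $M_\beta^{-1}\mathbf 1$. Hence $(k+1)\delta_k\le t(\beta)\le\sum_l\delta_l$. Since $\delta_k$ is submultiplicative, the number of rounds needed to halve every initial error lies between $t(\beta)/2$ and $2t(\beta)$.

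**Theorem 5.** *Let $(P,\beta)$ be $\Gamma$-regular, and fix any resistances and innate opinions. Let $\Phi(\beta)$ denote either $\operatorname{osc}(z^\beta)$ or $t(\beta)$. Then*
$$\Phi(\beta)\le3\Gamma\,\Phi(\mathrm{FJ}).$$
*If $\chi<\infty$ and $\gamma$ is the exponential profile with mean $\mu$, whose equilibrium is $\hat z$, then also*
$$\tfrac17\Phi(\gamma)\le\Phi(\beta)\le5\Gamma\chi\,\Phi(\gamma).$$

*Proof.* Suppose that two profiles satisfy $I-\beta''(P)=(I-\beta'(P))H$, where $H$ maps constant vectors to constant vectors. Lemma 1 with $w=Hx$ gives
$$M_{\beta'}^{-1}=\big[V_{\beta'}+(I-V_{\beta'})H\big]M_{\beta''}^{-1}.$$
The bracket maps constant vectors to constant vectors and has norm at most $1+2\|H\|$. Therefore $\Phi(\beta')\le(1+2\|H\|)\Phi(\beta'')$. We apply this three times.

For $(\beta',\beta'')=(\beta,\mathrm{FJ})$, take $H=\Psi_1(P)$, which has norm at most $\Gamma$.

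For $(\beta,\gamma)$, take $H=\sum_j\gamma_j\Psi_j(P)$. By (4), its norm is at most $\Gamma(\chi+1)\le2\Gamma\chi$.

For $(\gamma,\beta)$, use
$$\frac{1-\beta(x)}{1-\gamma(x)}=B(x)\Big(1-x+\frac x\mu\Big)=1-\beta(x)+\frac{xB(x)}\mu.$$
This series has norm at most $3$, and its value at $P$ is the required $H$. ∎

**Example.** Two simple networks show that the assumptions matter.

I. On a bipartite undirected network, let $s$ be the indicator of one side and let all resistances equal $a\to0$. Then $\operatorname{osc}(z^\beta)/\operatorname{osc}(z^{\rm FJ})\to1/\beta_{\rm odd}$. The dependence on $\beta_{\rm odd}$ is therefore necessary, and even the profile $(1/2,1/2)$ can nearly double the range.

II. On the directed cycle with $n\ge4$ agents, take $\beta_1=\beta_{n-1}=1/2$. Then $\beta(P)$ is the symmetric walk on the cycle. Give one agent resistance $1$ and let the other resistances tend to zero. Then $t(\mathrm{FJ})\to n$, while $t(\beta)\to1+\lfloor n^2/4\rfloor$. Thus, when the profile is not monotone and the network is directed, higher-order interactions can slow convergence by a factor of order $n$.

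## 7 Conclusion

We determined, up to absolute constants, the worst-case error of representing a higher-order FJ model of finite mean order by a classical model on the same network. Dividing the resistances by the mean order attains this bound. For nonincreasing profiles with bounded $\chi$, a substantial departure from the prediction $\hat z$ requires a neighborhood with substantial average resistance. This is consistent with the large differences observed by Zhang et al. (2021), whose example and experiments contain such neighborhoods.

We also bounded the effect of higher-order interactions on the range of opinions and on the convergence time, with no restriction on the resistances. Several questions remain. The lower bound of Theorem 2 uses paths with very uneven edge weights, so the error on a particular network may be much smaller. We do not know the best power of the logarithm in Lemma 6. Finally, Theorem 5 concerns the range of opinions. For variance-based polarization indices, our results give only the additive bounds implied by Theorems 1, 3 and 4.

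## References

Abebe R, Kleinberg J, Parkes D, Tsourakakis CE (2018) Opinion dynamics with varying susceptibility to persuasion. In: Proceedings of KDD

Bindel D, Kleinberg J, Oren S (2015) How bad is forming your own opinion? Games and Economic Behavior 92

Brown M (1990) Error bounds for exponential approximations of geometric convolutions. Annals of Probability 18

Cheng D, Cheng Y, Liu Y, Peng R, Teng SH (2015) Spectral sparsification of random-walk matrix polynomials. arXiv:1502.03496

Duren PL (1970) Theory of $H^p$ Spaces. Academic Press

Erdős P, Feller W, Pollard H (1949) A property of power series with positive coefficients. Bulletin of the American Mathematical Society 55

Friedkin NE, Johnsen EC (1990) Social influence and opinions. Journal of Mathematical Sociology 15

Ghaderi J, Srikant R (2014) Opinion dynamics in social networks with stubborn agents: equilibrium and convergence rate. Automatica 50

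Gionis A, Terzi E, Tsaparas P (2013) Opinion maximization in social networks. In: Proceedings of SDM

Gripenberg G, Londen SO, Staffans O (1990) Volterra Integral and Functional Equations. Cambridge University Press

Llabrés J, Toral R, San Miguel M, Vázquez F (2026) Reducibility of higher-order to pairwise interactions: social impact models on hypergraphs. arXiv:2601.05169

Lorden G (1970) On excess over the boundary. Annals of Mathematical Statistics 41

Musco C, Musco C, Tsourakakis CE (2018) Minimizing polarization and disagreement in social networks. In: Proceedings of the World Wide Web Conference

Neuhäuser L, Mellor A, Lambiotte R (2020) Multibody interactions and nonlinear consensus dynamics on networked systems. Physical Review E 101

Peköz EA, Röllin A, Ross N (2013) Total variation error bounds for geometric approximation. Bernoulli 19

Rényi A (1956) A characterization of Poisson processes (in Hungarian). Publications of the Mathematical Institute of the Hungarian Academy of Sciences 1

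Shea DF, Wainger S (1975) Variants of the Wiener–Lévy theorem, with applications to stability problems for some Volterra integral equations. American Journal of Mathematics 97

Stein EM (1970) Topics in Harmonic Analysis Related to the Littlewood–Paley Theory. Princeton University Press

Zhang Z, Xu W, Zhang Z, Chen G (2021) Opinion dynamics in social networks incorporating higher-order interactions. arXiv:2102.03569
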